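# Laplacian Kernelized Bandit: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Amini study contextual bandits whose users lie on a graph. Their central theorem identifies a graph-smoothness penalty on the users' reward functions with the squared norm of one reproducing kernel Hilbert space (RKHS), and it gives the kernel. We prove this theorem in full from the definition of an RKHS, using two displayed identities. The penalty is already a sum of squares, so no tensor product, feature map, matrix square root or diagonalization is needed. We also give short proofs of their confidence bound and both of their regret bounds. These use one Gram–Schmidt orthogonalization, a scalar Gaussian integral and a pathwise inequality for Thompson sampling.

## 1 Introduction

When neighboring users in a graph have similar preferences, a reward observed for one user is informative about the others. The Gang of Bandits model [1] expresses this through a Laplacian penalty on linear rewards. Wu and Amini [2] allow each reward function to lie in an RKHS with kernel $K_x$. Their main theorem [2, Theorem 2.1] says that the resulting penalty is the squared RKHS norm for

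$$K((x,u),(x',u'))=[L_\rho^{-1}]_{uu'}\,K_x(x,x'),$$

where $L_\rho$ is the regularized graph Laplacian. They then use this kernel to analyze two algorithms, `LK-GP-UCB` and `LK-GP-TS`.

The proof in [2] constructs a tensor product, defines features through $L_\rho^{-1/2}$, identifies the feature space with an RKHS, and changes coordinates back. The most direct earlier proof we know is that of Solnon, Arlot and Bach [3]. They treat a general positive definite coupling matrix, with separate arguments for positivity, completeness and the kernel. In either approach, one must still expand the Laplacian form over the edges to recognize the penalty.

We do that expansion first. It writes the form as a finite sum of squares that includes every $\|f_i\|^2$. Positivity and completeness can then be read off, leaving only the reproducing identity.

This note contains:

- A proof of the main theorem at full strength that cites no result about kernels (Appendix B).
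- A proof of the confidence bound with no bias–noise decomposition, operator inverse, multivariate Gaussian integral or truncation of dimension (Appendices C.1 and D).
- Proofs of both regret bounds (Appendices C.2 and C.3). The Thompson sampling proof does not classify arms as saturated or unsaturated, and it bounds the realized regret directly.

The contribution is the simplification, not the statements. Appendix A compares the proofs with earlier ones and credits the borrowed ideas.

**Notations.** We write $[n]=\{1,\dots,n\}$, $I$ for an identity matrix and $e_i$ for a standard basis vector. Hilbert spaces are real. An RKHS with kernel $k$ is a Hilbert space of functions that contains every $k(\cdot,a)$ and satisfies $\langle g,k(\cdot,a)\rangle=g(a)$ for all $g$ and $a$.

## 2 Problem Formulation

### 2.1 Users, Arms and Regret

The users $\mathcal U=[n]$ are the vertices of an undirected graph with weights $w_{ij}=w_{ji}\ge0$ and degrees $d_i=\sum_jw_{ij}$. For $\rho>0$, set

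$$L=\operatorname{diag}(d_1,\dots,d_n)-(w_{ij}),\qquad L_\rho=L+\rho I.$$

User $u$ has an unknown reward function $f_u$ on the arm set $\mathcal D$. We identify the tuple $(f_1,\dots,f_n)$ with the function $f(x,u)=f_u(x)$.

In round $t$, the learner is shown a user $u_t$ and a finite nonempty set $\mathcal D_t\subseteq\mathcal D$. It picks $x_t\in\mathcal D_t$ and receives $y_t=f(x_t,u_t)+\epsilon_t$. Let $x_t^*$ maximize $f(\cdot,u_t)$ on $\mathcal D_t$, with ties broken by a fixed measurable rule. The gaps and the regret are

$$\Delta_t(x)=f(x_t^*,u_t)-f(x,u_t),\qquad \mathcal R_T=\sum_{t=1}^T\Delta_t(x_t).$$

### 2.2 The Homophily Penalty

Each $f_u$ belongs to an RKHS $\mathcal H_x$ on $\mathcal D$ with kernel $K_x$. Disagreement along edges and individual complexity are measured together by

$$\operatorname{PEN}(f;\rho)=\frac12\sum_{i,j=1}^nw_{ij}\|f_i-f_j\|_{\mathcal H_x}^2+\rho\sum_{i=1}^n\|f_i\|_{\mathcal H_x}^2.\tag{1}$$

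We call the last term the ridge term.

### 2.3 From the Penalty to the Kernel

**Theorem 2.1 (Multi-user Kernel).** *Equip $\mathcal H=\{(f_1,\dots,f_n):f_u\in\mathcal H_x\text{ for all }u\}$ with*

$$\langle f,g\rangle_{\mathcal H}=\sum_{i,j=1}^n[L_\rho]_{ij}\langle f_i,g_j\rangle_{\mathcal H_x}.$$

*Then $\mathcal H$ is an RKHS on $\mathcal D\times\mathcal U$, its norm satisfies $\|f\|_{\mathcal H}^2=\operatorname{PEN}(f;\rho)$, and its kernel is*

$$K((x,u),(x',u'))=[L_\rho^{-1}]_{uu'}\,K_x(x,x').$$

The proof is in Appendix B. The graph may be disconnected, $\mathcal H_x$ may be nonseparable, and $K_x$ may be unbounded or degenerate.

## 3 The Two Algorithms

### 3.1 Posterior Mean and Variance

Write $a=(x,u)$ and $a_t=(x_t,u_t)$. Fix $\lambda>0$ and let

$$\mathbf K_t=(K(a_i,a_j))_{i,j\le t},\quad \Sigma_t=\mathbf K_t+\lambda I,\quad \mathbf k_t(a)=(K(a_i,a))_{i\le t},\quad \mathbf y_t=(y_i)_{i\le t}.$$

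The posterior mean, posterior variance and information gain are

$$\begin{gathered}\mu_t(a)=\mathbf k_t(a)^\top\Sigma_t^{-1}\mathbf y_t,\qquad \sigma_t^2(a)=K(a,a)-\mathbf k_t(a)^\top\Sigma_t^{-1}\mathbf k_t(a),\\ \gamma_t=\log\det(I+\lambda^{-1}\mathbf K_t).\end{gathered}\tag{2}$$

Initially $\mu_0=0$, $\sigma_0^2(a)=K(a,a)$ and $\gamma_0=0$. These formulas serve only as definitions: $f$ is fixed, not random.

### 3.2 Decision Rules

Both algorithms play a maximizer over $\mathcal D_t$ of the index

$$U_t(x)=\mu_{t-1}(x,u_t)+\beta_{t-1}\,z_t(x)\,\sigma_{t-1}(x,u_t).$$

`LK-GP-UCB` takes $z_t(x)=1$, and `LK-GP-TS` draws fresh standard normal variables $z_t(x)$. The scale $\beta_{t-1}$ is defined in (3) below. It uses the first $t-1$ observations, as in the regret proofs of [2].

## 4 Regret Analysis

### 4.1 Assumptions

Let $(\mathcal F_t)$ be a filtration for which $a_t$ is $\mathcal F_{t-1}$-measurable and $\epsilon_t$ is $\mathcal F_t$-measurable. We use the assumptions of [2], with positive constants $\sigma,\alpha,B_\rho$.

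**Assumption 1 (Noise).** $\mathbb E[e^{\theta\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$.

**Assumption 2 (Base Kernel).** $K_x(x,x)\le\alpha^2$ for all $x\in\mathcal D$.

**Assumption 3 (Norm).** $\operatorname{PEN}(f;\rho)\le B_\rho^2$.

Thus $K(a,a)\le K_{\max}:=\alpha^2\max_u[L_\rho^{-1}]_{uu}$. By Theorem 2.1 and Cauchy–Schwarz, $|f(a)|\le B_\rho\sqrt{K_{\max}}$. Every gap is therefore at most $B_\Delta:=2B_\rho\sqrt{K_{\max}}$.

### 4.2 Confidence Bound

For $\delta\in(0,1)$, define

$$\beta_t=B_\rho+\sqrt{\frac{\sigma^2}{\lambda}\Big(\gamma_t+2\log\frac1\delta\Big)}.\tag{3}$$

**Theorem 4.1 (Confidence Bound).** *Under Assumptions 1–3, with probability at least $1-\delta$, every $t\ge0$ and every $a\in\mathcal D\times\mathcal U$ satisfy*

$$|f(a)-\mu_t(a)|\le\sigma_t(a)\sqrt{B_\rho^2+\frac{\sigma^2}{\lambda}\Big(\gamma_t+2\log\frac1\delta\Big)}\le\beta_t\,\sigma_t(a).$$

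The outer bound is [2, Theorem 4.1]. The smaller radius in the middle is due to Flynn and Reeb [4].

### 4.3 Regret and Effective Dimension

The effective dimension of [2] is $\tilde d=\gamma_T/\log(1+TK_{\max}/\lambda)$. It depends on the pairs actually played. Put

$$S_T=\sqrt{(\lambda+K_{\max})\,T\gamma_T}.$$

**Theorem 4.2 (Regret of `LK-GP-UCB`).** *Under Assumptions 1–3, with no bound on the number of arms, with probability at least $1-\delta$,*

$$\mathcal R_T\le2\beta_TS_T=\mathcal O\big(\tilde d\,\log(T)\sqrt T\big).$$

**Theorem 4.3 (Regret of `LK-GP-TS`).** *Suppose Assumptions 1–3 hold and $|\mathcal D_t|\le M$ for all $t$. Let $c=\sqrt{2\log(2MT/\delta)}$. With probability at least $1-3\delta$,*

$$\mathcal R_T\le29(1+c)\beta_TS_T+14B_\Delta\log\frac1\delta=\mathcal O\big(\tilde d\,\log(T)^{3/2}\sqrt T\big).$$

These are the rates of [2, Theorems 4.2 and 4.3]. As there, the $\mathcal O$-notation holds $B_\rho,\sigma,\lambda,K_{\max},\delta,M$ fixed and absorbs constants into $\gamma_T$, so that $\beta_T=\mathcal O(\sqrt{\gamma_T})$. The explicit inequalities need no such convention.

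## Appendix A. Related Work

**Graph and multi-task kernels.** Laplacian kernels on graphs are developed in [5]. Graph-coupled multi-task kernels appear in [6, 7] and are surveyed in [8]. Theorem 2.1 belongs to this literature, as [2] acknowledges. Each route below needs the edge expansion (4) to identify the norm with the penalty. They differ in what else they use.

| Proof | Steps beyond the edge expansion |
|---|---|
| Wu and Amini [2, Appendix B] | Tensor product; features built from $L_\rho^{-1/2}$; identification with the RKHS; change of coordinates by $L_\rho^{1/2}$; polarization |
| Guo [9, Lemma 6] | Orthogonal diagonalization; the RKHS of a direct sum and of a scaled kernel; change back to the original coordinates |
| Solnon, Arlot and Bach [3, Appendices A–C] | Positivity and completeness proofs for a general coupling matrix; the reproducing identity; a second double sum to compute the kernel |
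| This note | Coordinatewise limits; the reproducing identity |

The reproducing identity (5) is the calculation in [3, Appendix C], and we claim no novelty for it. The saving over [3] is that the edge expansion, which is needed anyway, replaces their general-matrix arguments. Their second double sum is also unnecessary. Since the theorem is elementary, this saving is modest in absolute length. The results of [3, 9] cover more general matrices, which Theorem 2.1 does not require.

**Confidence bounds.** The standard approach separates bias from noise and applies a self-normalized inequality [10, 11]. The proofs in [2, 12] reach infinite dimension by truncation and a limit. Flynn and Reeb [4] instead integrate over a $t$-dimensional Gaussian, rearrange the result into an operator ellipsoid, and optimize over that ellipsoid.

Our supermartingale is theirs, written as a product of one-step mixtures, a viewpoint developed in [13]. One orthogonalization replaces the remaining algebra. Inequality (7) is the classical hypercircle inequality [14] with the noise appended as extra coordinates; see [15] for related deterministic bounds. The sum of normalized prediction errors in (7) also appears in [16].

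**Regret bounds.** Identity (6) and the UCB argument are standard [10, 17]. For Thompson sampling, [2] follows the saturated-arm method of [18]. Proofs without saturated arms go back to [19]. Our variable $G_t$ adapts the idea of bounding the sampled optimum from below by a quantity fixed before sampling; see [20] and the related analysis in [21]. We apply concentration directly to the indicators of optimism, so no conditional expectation of regret or posterior width is needed.

## Appendix B. Proof of Theorem 2.1

*Proof.* **Norm.** Expanding the squares in (1) and using $w_{ij}=w_{ji}$ gives

$$\operatorname{PEN}(f;\rho)=\sum_i(d_i+\rho)\|f_i\|_{\mathcal H_x}^2-\sum_{i,j}w_{ij}\langle f_i,f_j\rangle_{\mathcal H_x}=\langle f,f\rangle_{\mathcal H}.\tag{4}$$

By (1) this is positive for $f\ne0$, so the symmetric bilinear form $\langle\cdot,\cdot\rangle_{\mathcal H}$ is an inner product. The same expansion with real numbers in place of the $f_i$ shows that $L_\rho$ is positive definite, hence invertible.

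**Completeness.** If $(f^k)$ is Cauchy in $\mathcal H$, the ridge term makes each $(f_i^k)$ Cauchy in $\mathcal H_x$, with some limit $f_i$. Each of the finitely many terms of $\operatorname{PEN}(f^k-f;\rho)$ then tends to zero, so $f^k\to f$ in $\mathcal H$.

**Kernel.** The $j$-th component of $K(\cdot,(x,u))$ is $[L_\rho^{-1}]_{ju}K_x(\cdot,x)\in\mathcal H_x$. So $K(\cdot,(x,u))\in\mathcal H$, and for every $f\in\mathcal H$,

$$\langle f,K(\cdot,(x,u))\rangle_{\mathcal H}=\sum_{i,j}[L_\rho]_{ij}[L_\rho^{-1}]_{ju}\,f_i(x)=f_u(x).\tag{5}$$

∎

## Appendix C. Proofs for the Regret Analysis

Write $s_i=\sigma_{i-1}(a_i)$. We need one deterministic lemma, proved in Appendix D.

**Lemma C.1 (Orthogonalization).** *For every realization, every $t\ge0$ and every pair $a$,*

$$\gamma_t=\sum_{i=1}^t\log(1+s_i^2/\lambda),\tag{6}$$

$$(f(a)-\mu_t(a))^2\le\sigma_t^2(a)\left[\|f\|_{\mathcal H}^2+\sum_{i=1}^t\left(\frac{\epsilon_i^2}{\lambda}-\frac{(y_i-\mu_{i-1}(a_i))^2}{\lambda+s_i^2}\right)\right].\tag{7}$$

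By (6), $\gamma_t$ and $\beta_t$ are nondecreasing. Since $\log(1+v)\ge v/(1+v)$ and $s_t^2\le K_{\max}$, we have $s_t^2\le(\lambda+K_{\max})\log(1+s_t^2/\lambda)$. Summing and applying Cauchy–Schwarz gives

$$\sum_{t=1}^Ts_t\le S_T.\tag{8}$$

We also use Ville's inequality [22]: a nonnegative supermartingale $(N_t)$ with $N_0=1$ satisfies $\mathbb P(\exists t:N_t\ge1/\delta)\le\delta$.

### C.1 Proof of Theorem 4.1

*Proof.* Set

$$\xi_i=\frac{\epsilon_i}{\sigma},\qquad m_i=\frac{\mu_{i-1}(a_i)-f(a_i)}{\sigma},\qquad v_i=\frac{s_i^2}{\lambda},\qquad Q_i=\xi_i^2-\frac{(\xi_i-m_i)^2}{1+v_i}.$$

The $i$-th summand in (7) equals $\sigma^2Q_i/\lambda$. Let $\pi_i$ be the law $\mathcal N(m_i,v_i)$, a point mass if $v_i=0$. Its parameters are $\mathcal F_{i-1}$-measurable. Since the convolution of $\pi_i$ with $\mathcal N(0,1)$ is $\mathcal N(m_i,1+v_i)$,

$$\int e^{\theta\xi_i-\theta^2/2}\,\pi_i(d\theta)=e^{\xi_i^2/2}\int e^{-(\xi_i-\theta)^2/2}\,\pi_i(d\theta)=\frac{e^{Q_i/2}}{\sqrt{1+v_i}}.$$

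By Assumption 1 and Tonelli's theorem, the left side has conditional expectation at most $1$ given $\mathcal F_{i-1}$. The product of these factors over $i\le t$ is therefore a nonnegative supermartingale starting at $1$. By (6), it equals $\exp\big(\frac12\sum_{i\le t}Q_i-\frac12\gamma_t\big)$.

By Ville's inequality, with probability at least $1-\delta$,

$$\sum_{i\le t}Q_i\le\gamma_t+2\log(1/\delta)\qquad\text{for all }t\ge0.$$

Substituting this and $\|f\|_{\mathcal H}\le B_\rho$ into (7) proves the first inequality. The second follows from subadditivity of the square root. ∎

### C.2 Proof of Theorem 4.2

*Proof.* On the event of Theorem 4.1,

$$f(x_t^*,u_t)\le U_t(x_t^*)\le U_t(x_t)\le f(x_t,u_t)+2\beta_{t-1}s_t.$$

Thus $\Delta_t(x_t)\le2\beta_Ts_t$. Sum over $t$ and use (8). ∎

### C.3 Proof of Theorem 4.3

*Proof.* Define

$$r_t(x)=(1+c)\beta_{t-1}\sigma_{t-1}(x,u_t),\qquad J_t=\mathbf 1\{z_t(x_t^*)\ge1\},$$

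$$G_t=\min\Big\{B_\Delta,\ \min_{x\in\mathcal D_t}\big(\Delta_t(x)+r_t(x)\big)\Big\}\in[0,B_\Delta].$$

**Step 1: A pathwise bound.** The Gaussian tail bound and a union bound give $|z_t(x)|\le c$ for all $t\le T$ and $x\in\mathcal D_t$, except with probability at most $2MTe^{-c^2/2}=\delta$. Work on the intersection of this event with that of Theorem 4.1. There $|U_t(x)-f(x,u_t)|\le r_t(x)$. Because $x_t$ maximizes $U_t$, every $x\in\mathcal D_t$ satisfies

$$\Delta_t(x_t)-r_t(x_t)\le f(x_t^*,u_t)-U_t(x_t)\le\Delta_t(x)+r_t(x).$$

Minimizing over $x$ and using $\Delta_t(x_t)\le B_\Delta$ gives $\Delta_t(x_t)\le G_t+r_t(x_t)$.

If $J_t=1$, then $U_t(x_t)\ge U_t(x_t^*)\ge f(x_t^*,u_t)$, so the middle term is nonpositive and $\Delta_t(x_t)\le r_t(x_t)$. Taking $x=x_t$ in the definition of $G_t$ then gives $G_t\le2r_t(x_t)$. Hence, in every round,

$$\Delta_t(x_t)\le G_t+r_t(x_t),\qquad J_tG_t\le2r_t(x_t).\tag{9}$$

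**Step 2: Removing the indicators.** This step takes place on the whole probability space. Let $\mathbb E_t$ condition on everything before $z_t$ is drawn, including $u_t$ and $\mathcal D_t$. Under this conditioning $G_t$ is fixed, and $\mathbb E_tJ_t=\mathbb P(\mathcal N(0,1)\ge1)>1/7$. Since $e^{-v}\le1-v/2$ on $[0,1]$,

$$\mathbb E_t\,e^{-J_tG_t/B_\Delta}\le1-\frac{G_t}{14B_\Delta}\le e^{-G_t/(14B_\Delta)}.$$

Iterated conditioning gives $\mathbb E\exp\big(\sum_{t\le T}(G_t/14-J_tG_t)/B_\Delta\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t\le T}G_t\le14\sum_{t\le T}J_tG_t+14B_\Delta\log(1/\delta).\tag{10}$$

With probability at least $1-3\delta$, both (9) and (10) hold, and then

$$\mathcal R_T\le29\sum_{t\le T}r_t(x_t)+14B_\Delta\log(1/\delta).$$

Finally, $r_t(x_t)\le(1+c)\beta_Ts_t$, so (8) gives the claim. ∎

## Appendix D. Proof of Lemma C.1

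*Proof.* Fix $t$. In the Hilbert space $\mathcal H\oplus\mathbb R^t$, define

$$F=\big(f,(\epsilon_i/\sqrt\lambda)_{i\le t}\big),\qquad h_a=\big(K(\cdot,a),0\big),\qquad \psi_i=h_{a_i}+\big(0,\sqrt\lambda\,e_i\big).$$

By Theorem 2.1,

$$\langle F,h_a\rangle=f(a),\qquad\langle F,\psi_i\rangle=y_i,\qquad\langle h_a,\psi_i\rangle=K(a_i,a),$$

and $\psi_1,\dots,\psi_j$ have Gram matrix $\Sigma_j$ for each $j\le t$. Let $P_j$ be the orthogonal projection onto their span, with $P_0=0$. The coefficient vector of $P_jh_a$ in this basis is $\Sigma_j^{-1}\mathbf k_j(a)$. Comparing with (2) gives

$$\langle F,h_a-P_jh_a\rangle=f(a)-\mu_j(a),\qquad\|h_a-P_jh_a\|^2=\sigma_j^2(a).\tag{11}$$

The vector $(0,\sqrt\lambda\,e_i)$ is orthogonal to $h_{a_i}$ and to $\psi_1,\dots,\psi_{i-1}$. The Gram–Schmidt vectors are therefore

$$q_i:=\psi_i-P_{i-1}\psi_i=(h_{a_i}-P_{i-1}h_{a_i})+\big(0,\sqrt\lambda\,e_i\big),$$

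and (11) gives

$$\|q_i\|^2=\lambda+s_i^2,\qquad\langle F,q_i\rangle=y_i-\mu_{i-1}(a_i).$$

The change of basis from $(\psi_i)$ to $(q_i)$ is triangular with unit diagonal. Hence $\det\Sigma_t=\prod_{i\le t}\|q_i\|^2$, which is (6).

The bracket in (7) now equals

$$\|F\|^2-\sum_{i\le t}\frac{\langle F,q_i\rangle^2}{\|q_i\|^2}=\|F-P_tF\|^2.$$

By (11), $f(a)-\mu_t(a)=\langle F-P_tF,\;h_a-P_th_a\rangle$, and the second vector has norm $\sigma_t(a)$. Cauchy–Schwarz gives (7). ∎
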